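# THE SCOPE OF PRINCIPAL PIVOTING: A COMPLEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a nonempty class of square matrices that is closed under principal submatrices, principal rearrangements, principal pivots, the scalings $DMD$, the addition of positive multiples of the identity, and a bordering operation that generates the **P**-matrices. The linear complementarity problem (LCP) over any such class is shown to be either NP-hard or polynomial-time equivalent to the **P**-matrix LCP. The dividing line is a sign condition of order two, satisfied by a class that properly contains both the row sufficient and the column sufficient matrices. The LCP over this class is then reduced to three narrow forms of the **P**-matrix problem. Whether that problem is solvable in polynomial time is left open.

## 1. Background

Cottle [5] proved that the principal pivoting method (PPM) processes every nondegenerate LCP with a row sufficient matrix. His argument rests on closure properties: row sufficiency survives principal rearrangement, diagonal scaling, passage to principal submatrices, and principal pivoting. The column sufficient matrices have the same properties, but he set them aside because their feasible problems need not be solvable. The class $\mathbf P_0$ has them too, and its LCP is NP-complete [11].

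Where, then, is the boundary? E.-Nagy and Végh [8] call the boundary between easy and hard LCPs a fundamental question. Ma, Végh and Vladu [12] suggest that the sufficient matrices are the broadest class for which a polynomial algorithm can be hoped for. The algorithms in both papers depend on a handicap parameter that can be exponential in the input length. Our purpose is to locate the boundary relative to the **P**-matrix problem, for all classes that have Cottle's closure properties and two further ones.

We first fix notation. A solution of the LCP $(q,M)$ is a vector $z$ such that
$$z\ge0,\qquad w=q+Mz\ge0,\qquad z^{\mathrm T}w=0 .$$
The solution set is $\mathrm{SOL}(q,M)$. For a class **C**, the problem $\mathrm{LCP}(\mathbf C)$ is to find a solution, or report that none exists, given rational data and the promise that $M\in\mathbf C$. Two problems are *equivalent* if each can be solved in polynomial time with an oracle for the other.

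The classes **P** and $\mathbf P_0$ consist of the matrices with positive and nonnegative principal minors, respectively. We admit the empty matrix, with determinant 1. For an index set $\alpha$, let $C_\alpha(M)$ be the matrix whose $i$-th column is that of $-M$ if $i\in\alpha$ and that of $I$ otherwise. We call $\alpha$ a *solving set* for $(q,M)$ if $C_\alpha(M)$ is nonsingular and $C_\alpha(M)^{-1}q\ge0$. Such a set yields a solution.

When $M_{\alpha\alpha}$ is nonsingular, $\wp_\alpha(M)$ denotes the principal pivotal transform, obtained by exchanging $w_\alpha$ with $z_\alpha$. Its principal submatrix on the complement of $\alpha$ is the Schur complement $M/M_{\alpha\alpha}$. We use the following standard facts; see [7].

- Two successive principal pivots amount to one, and
$$\det(\wp_\alpha(M))_{\beta\beta}=\det M_{\alpha\triangle\beta,\,\alpha\triangle\beta}\,/\det M_{\alpha\alpha}. \tag{1}$$
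- If $M\in\mathbf P_0$ and $\varepsilon>0$, then $M+\varepsilon I\in\mathbf P$. Adding a nonnegative diagonal matrix preserves **P**.
- If $M\in\mathbf P$, then $(q,M)$ has exactly one solution. It is a continuous, piecewise linear function of $q$, and its support is a solving set. The PPM, with a rule for resolving degeneracy, finds it.

The main result is Theorem 4. It concerns the classes closed under the six operations listed in Section 2, and a class **T** defined by a sign condition. If such a class lies in **T**, its LCP is equivalent to $\mathrm{LCP}(\mathbf P)$ and its nonempty solution sets are contractible. If it does not, its LCP is NP-hard and its solution sets can have exponentially many components. Theorem 5 finds the same boundary for the classes between **P** and $\mathbf P_0$ that have Cottle's closure properties and are determined by conditions of order two.

Section 6 shows that the whole difficulty of $\mathrm{LCP}(\mathbf T)$ is already present in each of three tasks:

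- reaching a constant residual for a **P**-matrix with entries in $\{-1,0,1,2\}$ and at most four nonzeros per row;
- solving a **P**-matrix problem in which every possible diagonal pivot is nearly 1;
- solving an arbitrary **P**-matrix problem after a slightly biased random change of signs.

Several ingredients have a history. The regularization $M+\varepsilon I$ is classical [7], [17]. Adler and Verma [1] used it for polynomial reductions between LCP classes, and no novelty is claimed for the row sufficient or column sufficient case of Theorem 3 taken alone. Connected solution sets were studied by Cao and Ferris [4] and by Jones and Gowda [9]. Other problems equivalent to $\mathrm{LCP}(\mathbf P)$ appear in [3]. The model for a classification of this kind is Schaefer's theorem [14].

The paper is arranged as follows. Section 2 gives the definitions and an example, and Section 3 the elementary properties. Section 4 shows how to process the problems in **T**. Section 5 proves the dichotomy, and Section 6 the three reductions.

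## 2. Definitions and an example

A *section* of $M$ is a principal submatrix of a principal pivotal transform of $M$. The empty pivot is allowed. A section of a section of $M$ is again a section of $M$.

**Definition.** A square matrix is *tame* if

(i) each of its sections of order 1 is nonnegative, and

(ii) each of its sections of the form $\begin{pmatrix}0&a\\ b&0\end{pmatrix}$ has $ab<0$ or $a=b=0$.

The class of tame matrices is denoted **T**.

The matrices in (ii) with $ab<0$ are those of [5, Proposition 8]. Tameness places no further condition on a section of order 2 with only one zero on its diagonal. Row and column sufficiency both do.

**Definition.** Let $p$ be an index of $M$ with $m_{pp}>0$. Let $M'$ be obtained by deleting row and column $p$, and let $M''$ be the Schur complement of $m_{pp}$. We call $M$ a *regular bordering* of $M'$ and $M''$ if corresponding principal minors of $M'$ and $M''$ have the same sign (positive, negative or zero).

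By (1), the new diagonal entry is then positive in every principal pivotal transform. Starting from the empty matrix, regular bordering generates exactly the **P**-matrices. This is the recursion of Tsatsomeros and Li [16].

**Definition.** A nonempty class of real square matrices is *closed* if it is preserved by

(a) passage to a principal submatrix;

(b) principal rearrangement;

(c) principal pivoting;

(d) $M\mapsto DMD$, for any real diagonal $D$;

(e) $M\mapsto M+\varepsilon I$, for any $\varepsilon>0$;

(f) regular bordering of two of its members.

A class is *local* if it contains every matrix whose sections of order at most 2 it contains.

The row sufficient and the column sufficient matrices are each preserved by (a)–(d) [5, Propositions 3, 5, 6 and Theorems 2, 3]. Both classes are local [6].

**Example 1.** Let
$$M=\begin{pmatrix}1&0&0\\1&0&0\\0&1&1\end{pmatrix}.$$
A principal minor of $M$ is 0 if it involves the index 2, and is 1 otherwise. By (1), every principal pivotal transform has diagonal $(1,0,1)$. Hence $M$ is tame.

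For $x=(1,-2,0)$, the products $x_i(M^{\mathrm T}x)_i$ are $-1,0,0$, so $M$ is not row sufficient. For $x=(0,-2,1)$, the products $x_i(Mx)_i$ are $0,0,-1$, so $M$ is not column sufficient. Nor is $M$ a direct sum of smaller matrices.

With $q=(0,-1,0)$ the problem is feasible, since $z=(1,0,0)$ gives $w\ge0$. It has no solution, because complementarity forces $z_1=0$.

## 3. Elementary properties

**Proposition 1.** Row sufficient and column sufficient matrices are tame.

**Proof.** Their sections are again row or column sufficient, and hence belong to $\mathbf P_0$ [5, Proposition 7]. This gives (i), and it gives $ab\le0$ in (ii). The case in which just one of $a,b$ vanishes is excluded by [5, Proposition 9]. ■

**Proposition 2.** If $A$ is tame, then $\det A\ge0$, and $A$ has a nonsingular principal submatrix of order $\operatorname{rank}A$. In particular, $\mathbf T\subset\mathbf P_0$.

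**Proof.** We use induction on the order. The case $A=0$ is clear. Otherwise $A$ has a principal submatrix $A_{\beta\beta}$ of order 1 or 2 with positive determinant: use (i) if some diagonal entry is nonzero, and (ii) if none is. The section $B=A/A_{\beta\beta}$ is tame, and
$$\det A=\det A_{\beta\beta}\det B,\qquad \operatorname{rank}A=|\beta|+\operatorname{rank}B .$$
If $B_{\gamma\gamma}$ is nonsingular, so is the principal submatrix of $A$ on $\beta\cup\gamma$. The induction hypothesis for $B$ completes the proof. ■

**Proposition 3.** The class **T** is closed and local.

**Proof.** Locality and (a)–(c) follow from the definition.

For nonsingular $D$, we have $\wp_\alpha(DMD)=D'\wp_\alpha(M)D'$, where $D'$ agrees with $D^{-1}$ on $\alpha$ and with $D$ elsewhere. This preserves (i) and (ii). A zero on the diagonal of $D$ creates a zero row and column, which remain zero in every transform. This proves (d). Property (e) follows from Proposition 2, because $\mathbf P\subset\mathbf T$.

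For (f), let $M$ be a regular bordering of tame matrices $M'$ and $M''$. For $p\notin\beta$, the minor of $M$ on $\beta\cup\{p\}$ is $m_{pp}\det M''_{\beta\beta}$. It therefore has the sign of the minor on $\beta$. By (1), the $p$-th diagonal entry of every transform is positive, so a section violating (i) or (ii) cannot involve $p$.

Deleting $p$ from $\wp_\alpha(M)$ leaves $\wp_\alpha(M')$ if $p\notin\alpha$, and $\wp_{\alpha\setminus\{p\}}(M'')$ if $p\in\alpha$. Both are tame, so there is no violating section. ■

Suppose the indices of $M$ are partitioned into sets $K$ and $J$, with $M_{JJ}\in\mathbf P$. For $\gamma\subset J$, put
$$M^\gamma=M_{KK}-M_{K\gamma}M_{\gamma\gamma}^{-1}M_{\gamma K}.$$
For $\alpha\subset K$, Schur's formula gives
$$\det M_{\alpha\cup\gamma,\,\alpha\cup\gamma}=\det M_{\gamma\gamma}\,\det(M^\gamma)_{\alpha\alpha}. \tag{2}$$

**Proposition 4.** Let **C** be closed. Suppose all the matrices $M^\gamma$ belong to **C**, and the signs of their principal minors do not depend on $\gamma$. Then $M\in\mathbf C$. In particular, $\mathbf P\subset\mathbf C$.

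**Proof.** We use induction on $|J|$, the case $J=\emptyset$ being trivial. Choose $p\in J$ and form $M'$ and $M''$. Both satisfy the hypothesis with $J\setminus\{p\}$, since $(M')^\gamma=M^\gamma$ and $(M'')^\gamma=M^{\gamma\cup\{p\}}$. Hence both lie in **C**. By (2), their corresponding principal minors have equal signs, so (f) applies. For the last assertion, take $K=\emptyset$. ■

We shall repeatedly need one estimate. For positive integers $n$ and $\mu$, let
$$\delta(n,\mu)=\frac1{2n\cdot n!\,(\mu+1)^n}.$$
Its encoding length is polynomial in $n$ and $\log\mu$.

**Proposition 5.** Let $C$ be an integer matrix of order at most $n$, and $c$ an integer vector, with entries bounded in absolute value by $\mu$. Let the entries of $E$ and $d$ be bounded in absolute value by $\delta(n,\mu)$.

(1) If $\det C\ne0$, then $\det(C+E)$ has the same sign.

(2) If $\det C\neq0$ and $(C+E)x=c+d$ with $x\ge0$, then $C^{-1}c\ge0$.

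**Proof.** Each of the at most $n!$ terms of the determinant changes by at most $n(\mu+1)^{n-1}\delta(n,\mu)$. The total change is below 1, which proves the first assertion. By Cramer's rule, a negative component of $C^{-1}c$ would be a quotient of two nonzero determinants of this kind. Both would keep their signs, making a component of $x$ negative. ■

## 4. Processing tame problems

For tame $M$ and $\varepsilon>0$, let $z_\varepsilon(q)$ denote the solution of $(q,M+\varepsilon I)$.

**Proposition 6.** If $M$ is tame, there is a constant $c$ such that, for all $q$ and $q'$,
$$\|z_\varepsilon(q)-z_\varepsilon(q')\|\le\frac c\varepsilon\,\|q-q'\|\qquad(0<\varepsilon\le1). \tag{3}$$
Moreover, for fixed $q$ and $x$, the vector $z_\varepsilon(q-\varepsilon x)$ is a rational function of $\varepsilon$ for all sufficiently small $\varepsilon>0$.

**Proof.** Let $A$ be a principal submatrix of $M$, of order $m$. The coefficient of $\varepsilon^{m-k}$ in $\det(A+\varepsilon I)$ is the sum of the principal minors of order $k$. By Proposition 2, it is positive for $k=\operatorname{rank}A$, and it vanishes for larger $k$. So the algebraic and geometric multiplicities of zero as an eigenvalue of $A$ agree. Consequently $\varepsilon(A+\varepsilon I)^{-1}$ is bounded on $(0,1]$. Let $c$ bound its norm for all such $A$.

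On each piece of linearity of $z_\varepsilon$, we have $z_\alpha=-(M_{\alpha\alpha}+\varepsilon I)^{-1}q_\alpha$ for some $\alpha$, and the other components vanish. Summing along the segment from $q$ to $q'$ gives (3).

The components of the finitely many vectors $C_\alpha(M+\varepsilon I)^{-1}(q-\varepsilon x)$ are rational in $\varepsilon$. They therefore have constant signs on some interval $(0,\varepsilon_0)$, and a single set $\alpha$ is solving throughout this interval. ■

Example 1 shows that Farkas' lemma cannot always certify that a tame problem is unsolvable. The next theorem supplies a certificate that can. It resembles Kohlberg's invariant half-lines for nonexpansive maps [10].

**Theorem 1.** Let $M$ be tame. For every $q$, there is exactly one vector $u$ for which some $z$ satisfies
$$z+tu\in\mathrm{SOL}(q+u,M)\qquad\text{for all }t\ge0. \tag{4}$$
It is $u=\lim_{\varepsilon\downarrow0}\varepsilon z_\varepsilon(q)$. The problem $(q,M)$ is solvable if and only if $u=0$. In that case $z_\varepsilon(q)$ converges to a solution.

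**Proof.** By Proposition 6 with $q'=0$, we have an expansion
$$z_\varepsilon(q)=u/\varepsilon+y+O(\varepsilon).$$
The complementary vector is
$$q+(M+\varepsilon I)z_\varepsilon(q)=Mu/\varepsilon+(q+u+My)+O(\varepsilon).$$
For each $i$, both pairs $(u_i,y_i)$ and $((Mu)_i,(q+u+My)_i)$ are lexicographically nonnegative. One of the two complementary rational functions vanishes identically, so one of the pairs is zero. Thus $y+tu$ solves $(q+u,M)$ for all large $t$, which gives (4). If $u=0$, the limit $y$ solves $(q,M)$.

Conversely, let $z$ and $u$ be any vectors satisfying (4), and put $x=z+u/\varepsilon$. Then
$$(q-\varepsilon z)+(M+\varepsilon I)x=q+u+Mx,$$
so $x=z_\varepsilon(q-\varepsilon z)$. By (3), $\|z_\varepsilon(q)-x\|\le c\|z\|$. Hence $\varepsilon z_\varepsilon(q)\to u$, which proves uniqueness. Finally, any solution of $(q,M)$ satisfies (4) with $u=0$. ■

**Theorem 2.** If $M$ is tame and $(q,M)$ is solvable, there is a Lipschitz retraction of $R^n$ onto $\mathrm{SOL}(q,M)$. In particular, the solution set is contractible.

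**Proof.** Put $F_\varepsilon(x)=z_\varepsilon(q-\varepsilon x)$. This map fixes every solution of $(q,M)$, and by (3) it has Lipschitz constant $c$. For fixed $x$, it is therefore bounded as $\varepsilon\downarrow0$. Being rational in $\varepsilon$, it has a limit $F(x)$. Passing to the limit in the complementarity conditions shows that $F(x)\in\mathrm{SOL}(q,M)$. The map $F$ is the required retraction. ■

These results lead to a method. We clear denominators, so that $q$ and $M$ are integral, with entries bounded in absolute value by $\mu\ge1$.

**The PPM for Tame Matrices**

*Step 0.* Set $\varepsilon=\delta(n,\mu)$.

*Step 1.* Solve the **P**-matrix problem $(q,M+\varepsilon I)$ by the PPM, or by any other method. Let $\alpha$ be the support of its solution.

*Step 2.* Solve the linear system
$$z\ge0,\qquad q+Mz\ge0,\qquad z_i=0\ \ (i\notin\alpha),\qquad (q+Mz)_i=0\ \ (i\in\alpha).$$
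If it is consistent, return a solution of it. Otherwise report that $(q,M)$ is unsolvable.

**Theorem 3.** This method processes every tame LCP with rational data. Hence $\mathrm{LCP}(\mathbf T)$ and $\mathrm{LCP}(\mathbf P)$ are equivalent.

**Proof.** Cramer's rule expresses $C_\alpha(M+tI)^{-1}q$ through integer polynomials in $t$. In each of them, the absolute values of the coefficients sum to at most $n!(\mu+1)^n$. Unless the polynomial is zero, its term of lowest degree determines its sign throughout $(0,\varepsilon]$. So $\alpha$ is a solving set for $(q,M+tI)$ whenever $0<t\le\varepsilon$.

If $(q,M)$ is solvable, then $z_t(q)$ converges by Theorem 1, and its limit satisfies the system in Step 2. Conversely, every solution of that system solves $(q,M)$. Steps 0 and 2 take polynomial time, and $\mathbf P\subset\mathbf T$. ■

**Example 2.** For the data of Example 1, $z_\varepsilon(q)=(0,1/\varepsilon,0)$. Thus $u=(0,1,0)$, and (4) holds with $z=0$. This certifies that the problem is unsolvable.

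In contrast, take
$$M=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\-1\end{pmatrix}.$$
This $\mathbf P_0$-matrix is not tame. Here $(1,0)$ is a solution, yet $z_\varepsilon(q)=(0,1/\varepsilon)$ diverges.

## 5. The dichotomy

We now come to the main result.

**Theorem 4.** Let **C** be a closed class.

(1) If $\mathbf C\subset\mathbf T$, then $\mathrm{LCP}(\mathbf C)$ is equivalent to $\mathrm{LCP}(\mathbf P)$, and every nonempty solution set is contractible.

(2) Otherwise, deciding solvability for matrices in **C** is NP-hard. Moreover, for every $k\ge1$, some problem of order at most $3k+2$ with its matrix in **C** has a solution set with at least $2^k$ components.

**Proof.** The first assertion follows from Proposition 4 and Theorems 2 and 3.

For the second, we encode satisfiability in one real variable, using the bit extraction familiar from neural networks [2]. Take a formula in conjunctive normal form with $k$ variables. Put $r_0=x$, and for $t=1,\dots,k$ define
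$$g_t=(3r_{t-1}-1)^+,\qquad g'_t=(3r_{t-1}-2)^+,\qquad b_t=g_t-g'_t,$$
$$r_t=3r_{t-1}-2b_t,\qquad g''_t=(2b_t-1)^+ .$$
For clause $j$, let $\ell_j$ be the sum of its literals, written as $b_t$ or $1-b_t$, and put $h_j=(1-\ell_j)^+$. Finally, let
$$f(x)=-\sum_t(b_t-g''_t)-\sum_jh_j .$$

We always have $0\le b_t\le1$ and $b_t-g''_t=\min\{b_t,1-b_t\}$. So $f\le0$, with equality exactly when $b$ is a satisfying 0–1 assignment. Every 0–1 vector $\beta$ occurs as $b$, namely at $x=\sum_t2\beta_t3^{-t}$. Hence the formula is satisfiable if and only if $f(x)\ge0$ for some $x\ge0$.

Collect the $g_t,g'_t,g''_t,h_j$ into a vector $g$, in their order of definition. An equation $y=s^+$ says that $y$ and $y-s$ are nonnegative and complementary. The definitions therefore take the form
$$g\ge0,\qquad d+vx+Lg\ge0,\qquad g^{\mathrm T}(d+vx+Lg)=0,$$
where $L$ is unit lower triangular. Also $f=d_0+p^{\mathrm T}g$ for suitable $d_0$ and $p$. All coefficients are integers of polynomial length.

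*Case 1: $\mathbf C\subset\mathbf P_0$.* Some member of **C** has a section violating tameness. This section is a $\mathbf P_0$-matrix, so it has order 2, zero diagonal, and exactly one nonzero entry. By (b) and (d), the class contains
$$\begin{pmatrix}0&0\\ s&0\end{pmatrix}\qquad\text{for every real }s. \tag{5}$$
Consider the problem in the variables $(x,g,y)$ with data
$$H=\begin{pmatrix}0&0&0\\ v&L&0\\ 0&p^{\mathrm T}&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\ d\\ d_0\end{pmatrix}.$$
It is solvable exactly when $f(x)\ge0$ for some $x\ge0$. Let $J$ index $g$. Every $H^\gamma$ has the form (5), so Proposition 4 gives $H\in\mathbf C$.

*Case 2: some $M\in\mathbf C$ has a negative principal minor.* For small $\varepsilon>0$, the matrix $M+\varepsilon I$ has a negative principal minor and no zero one. By (1), an inclusion-minimal index set with negative minor yields a negative section of order 1. By (d), **C** contains every negative matrix of order 1.

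For $\lambda>0$, consider the problem in $(x,g)$ with data
$$H=\begin{pmatrix}0&p^{\mathrm T}\\ 2\lambda v&2\lambda L\end{pmatrix},\qquad q=\begin{pmatrix}d_0\\ 2\lambda d\end{pmatrix}.$$
Since $f\le0$, it is solvable exactly when $f$ has a nonnegative zero. The matrix $2L-I$ is unit lower triangular, and
$$(H-\lambda I)^\gamma=-\lambda-2p_\gamma^{\mathrm T}\big((2L-I)_{\gamma\gamma}\big)^{-1}v_\gamma .$$
Cramer's rule bounds the last term, uniformly in $\gamma$, by a computable integer of polynomial length. Choose $\lambda$ larger than this bound. Then $H-\lambda I\in\mathbf C$ by Proposition 4, and $H\in\mathbf C$ by (e).

In both cases we have a polynomial reduction from satisfiability. If the formula has no clauses, then $b$ is a continuous map of the solution set onto $\{0,1\}^k$. This proves the statement about components. ■

By Proposition 3, **T** is itself closed, so it is the largest closed class of the first kind. For subclasses of $\mathbf P_0$, locality can take the place of bordering.

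**Theorem 5.** Let $\mathbf P\subset\mathbf C\subset\mathbf P_0$, where **C** is local and preserved by (a)–(d). If $\mathbf C\subset\mathbf T$, then $\mathrm{LCP}(\mathbf C)$ is equivalent to $\mathrm{LCP}(\mathbf P)$. Otherwise it is NP-hard.

**Proof.** The first assertion follows from Theorem 3. If $\mathbf C\not\subset\mathbf T$, then **C** contains the matrices (5), as in Case 1. A strictly lower triangular matrix admits no nonempty principal pivot, so by locality it belongs to **C**.

Hardness for these matrices follows in the manner of [11, Section 3.4]. Take variables $x_t$ whose complements are identically zero, followed by variables $y_t$ whose complements are the $x_t$. Express the equations $x_t+y_t=1$ and the clauses as linear inequalities. Append each inequality as a row whose own variable has a zero column. The resulting matrix is strictly lower triangular. Since $x_ty_t=0$ in a solution, the problem is solvable exactly when the formula is satisfiable. ■

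**Discussion**

Some hypothesis such as bordering or locality is needed in these theorems. The rearranged direct sums of tame matrices and matrices (5) are preserved by (a)–(e), and their problems can be processed block by block.

Row and column sufficiency differ in one respect that the equivalence does not show. For a row sufficient matrix, solvability is the same as feasibility, and so can be decided in polynomial time. Now let $M\in\mathbf P$, and append to $(q,M)$ the row $w_{n+1}=-z_i$ with a zero column. The new matrix is column sufficient, and the new problem is solvable exactly when $z_i=0$ in the solution of $(q,M)$. Thus merely deciding solvability for column sufficient matrices is as hard as $\mathrm{LCP}(\mathbf P)$.

## 6. Three special cases that are as hard as the general one

By Theorem 3, each reduction in this section applies to every tame problem with rational data.

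We begin with the size of the entries. Binary coefficients can be produced by chains of halving operations, as is done for stochastic games [18]. The obstacle here is that the enlarged matrix must belong to **P**. Its principal minors must stay positive when any subset of the auxiliary variables is removed, and such a removal alters the coefficients. We arrange that any damage to the computation of a row produces a dominant diagonal entry in that row.

**Theorem 6.** Given a rational **P**-matrix $A$, one can construct in polynomial time a **P**-matrix $G$ with the following properties.

- Each diagonal entry of $G$ is 1 or 2.
- Each row of $G$ has at most two other nonzero entries, and these are $\pm1$.
- A Schur complement of $G$ is a positive multiple of $A$.

**Proof.** We may take $A$ integral, of order $n$, with entries bounded by $\mu$. Put $h=1/\delta(n,\mu)$ and $B=hA-I$. By Proposition 5, $B$ is an integer **P**-matrix. Write
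$$b_{ij}=\sum_{t=1}^p2^{t-1}d_{ijt},\qquad d_{ijt}\in\{-1,0,1\},$$
and choose the least $k$ with $2^{p-k}\le\delta(n,2^p)$.

We describe a linear computation with inputs $y_1,\dots,y_n$. Each assignment creates a new variable, called a *gate*.

For each $j$, halve $y_j$ successively $k$ times, and call the last gate $x_j$. For each $i$, start with $s=0$ and proceed in two phases.

*Phase 1.* Repeat $s\leftarrow(s+y_i)/2$ a total of $k$ times.

*Phase 2.* For $t=1,\dots,p$, perform $s\leftarrow s-d_{ijt}x_j$ for $j=1,\dots,n$, and then perform $s\leftarrow(s+y_i)/2$.

Let $s_i$ be the last gate. The matrix $G$ is indexed by the inputs $K$ and the gates $J$. The row of $y_i$ is the linear form $y_i-s_i$. The row of a gate $g$ is its defining equation, written as $2g-s$, as $2g-s-y_i$, or as $g-s+d_{ijt}x_j$, where $s$ is the preceding value. The entries of $G$ are as claimed, and $G_{JJ}$ is triangular with positive diagonal.

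For $\gamma\subset J$, the $i$-th component of $G^\gamma y$ is the value of $y_i-s_i$ when the gates outside $\gamma$ are forced to zero. Follow the quantity $e=y_i-s$ along chain $i$. It starts at $y_i$. A halving gate halves it, a subtracting gate adds $d_{ijt}x_j$ to it, and a gate outside $\gamma$ resets it to $y_i$. Also, $x_j=2^{-k}y_j$ if all $k$ gates producing $x_j$ lie in $\gamma$, and $x_j=0$ otherwise.

For $\gamma=J$, we obtain
$$G^J=2^{-k-p}(I+B)=2^{-k-p}hA .$$
For general $\gamma$, row $i$ has one of two forms:
$$c_iy_i+2^{-p}\sum_jb_{ij}x_j\quad(c_i>0),\qquad\text{or}\qquad c_iy_i+\sum_jr_{ij}x_j\quad(c_i\ge2^{-p},\ |r_{ij}|<1).$$
The first form holds if all gates of Phase 2 of chain $i$ lie in $\gamma$. The second holds otherwise.

If $x_j$ is forced to zero, the only nonzero entry in column $j$ of $G^\gamma$ is $c_j>0$, on the diagonal. Such indices do not affect the signs of the principal minors, so we delete them. In what remains, multiply the rows of the first form by $2^{k+p}$, and divide those of the second form by $c_i$. The result is $C+E+\Delta$, where

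- each row of $C$ is the corresponding row of $B$ or of $I$, restricted to the remaining indices;
- the entries of $E$ are at most $2^{p-k}$ in absolute value;
- $\Delta$ is a nonnegative diagonal matrix.

The principal minors of $C$ are principal minors of $B$. By Proposition 5, $C+E\in\mathbf P$, and hence $C+E+\Delta\in\mathbf P$. Thus every $G^\gamma$ belongs to **P**, and (2) gives $G\in\mathbf P$. ■

The right-hand side can be made trivial as well, and exactness can be dropped. Let $e_1$ be the first unit vector.

**Theorem 7.** Given a rational **P**-matrix problem $(q,A)$, one can construct in polynomial time a **P**-matrix $H$ with the following properties. Its diagonal entries are 1 or 2, and each row has at most three other nonzero entries, all $\pm1$. From any rational $z$ with
$$\|\min\{z,\ Hz-e_1\}\|_\infty\le\tfrac1{32},$$
the solution of $(q,A)$ can be computed in polynomial time.

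**Proof.** Take $G$ from Theorem 6, with $G^J=\lambda A$. Let $y$ solve $(q,A)$, and put $g=-G_{JJ}^{-1}G_{JK}y$. Cramer's rule provides, without knowledge of $y$, an integer vector $v$ of polynomial length with $g+v\ge0$. Let
$$\hat q=\begin{pmatrix}\lambda q\\0\end{pmatrix}-G\begin{pmatrix}0\\ v\end{pmatrix}.$$
Then $(y,g+v)$ is the solution of $(\hat q,G)$. So it suffices to find a solving set for this problem.

Scale $\hat q$ to be integral, with $|\hat q_i|<2^f$ and $f\ge1$. Let $N$ be the order of $G$, and put $\delta=\delta(N,2^f)$. Choose the least $T$ with $2^{T-1-f}\ge1/\delta$.

We place further gates before the variables of $G$. The first is $u_0$, whose row is the form $u_0$. Then come gates $u'_t\leftarrow u_{t-1}$ and $u_t\leftarrow u_{t-1}+u'_t$, for $t=1,\dots,T$. For each row $i$ of $G$, start with $s=0$ and perform $s\leftarrow(s+d\,u_T)/2$, where $d$ runs through the $f$ binary digits of $|\hat q_i|$, lowest first. Add the last gate of this chain, multiplied by the sign of $\hat q_i$, to row $i$. The resulting matrix $H$ is block triangular, belongs to **P**, and has the required entries.

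Let $r=\min\{z,Hz-e_1\}$. Then $z-r$ solves $(q',H)$ with $q'=-e_1+(H-I)r$. Since $\|H-I\|_\infty\le4$, we have $\|q'+e_1\|_\infty\le1/8$.

In this solution, each new gate equals the positive part of the value given by its perturbed equation. Hence $u_0\ge7/8$ and $u_t\ge2u_{t-1}-1/4$, so that $u_T\ge2^{T-1}$. Along a halving chain, an error of at most $1/8$ becomes an error of at most $(1/8+1/8)/2=1/8$. Chain $i$ therefore ends within $1/8$ of $\sigma|\hat q_i|$, where $\sigma=2^{-f}u_T\ge1/\delta$.

It follows that the variables of $G$ solve $(\sigma\hat q+d',G)$ for some $d'$ with $\|d'\|_\infty\le1/4$. Divide by $\sigma$. By Proposition 5, their support is a solving set for $(\hat q,G)$. ■

The vectors $z$ in Theorem 7 have exponentially large components. The theorem makes no claim about approximation over a bounded box.

The last reduction replaces each complementary pair by a long chain of pairs, each of which has only a slight effect. The use of redundancy against random faults goes back to Moore and Shannon [13]. As in [5], a *sign-changing matrix* is a diagonal matrix with entries $\pm1$.

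**Theorem 8.** Fix $\eta\in(0,\frac14]$. Given a rational **P**-matrix problem $(q,M)$, one can construct in polynomial time a **P**-matrix problem $(\hat q,\hat M)$, of some order $N$, with whichever of the following properties is desired.

(1) Every diagonal entry of every principal pivotal transform of $\hat M$ lies between $(1+N^{\eta-1})^{-1}$ and $1+N^{\eta-1}$. The solution of $(\hat q,\hat M)$ yields that of $(q,M)$ in polynomial time.

(2) Let $S$ be a sign-changing matrix with independent entries, each equal to $+1$ with probability at least $\frac12+N^{\eta-1/2}$. With probability at least $0.9$, the solution of $(S\hat q,S\hat MS)$ yields that of $(q,M)$ in polynomial time.

**Proof.** Take $q$ and $M$ integral, of order $n$, with entries bounded by $\mu$. Let $\ell=\lceil\log_2(\mu/\delta(n,\mu))\rceil$. A rational $\theta>1$ and an integer $m$ will be chosen at the end.

Introduce $N=nm$ pairs $(z_{it},w_{it})$, and write
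$$x_{it}=z_{it}-w_{it},\qquad y_{it}=\theta z_{it}-\theta^{-1}w_{it}.$$
Impose the $N$ equations
$$x_{i1}+\sum_jm_{ij}y_{jm}+q_i=0,\qquad x_{i,t+1}-y_{it}=0\quad(t<m). \tag{6}$$
We index each equation by its leading $x$-variable, and write the system as $Uz-Vw+h=0$.

Let $\alpha$ be a set of pairs, of which $k_i$ belong to chain $i$. Setting $w=0$ on $\alpha$ and $z=0$ elsewhere turns (6) into a system for $x$. Its matrix has the columns of $U$ on $\alpha$ and those of $V$ elsewhere. Eliminating the $x_{it}$ with $t>1$ shows that its determinant is
$$\Delta(\alpha)=\det\big(I+M\operatorname{Diag}(\theta^{2k_i-m})\big)=\sum_\beta\det M_{\beta\beta}\prod_{i\in\beta}\theta^{2k_i-m}>0 .$$
Put $\hat M=V^{-1}U$ and $\hat q=V^{-1}h$. Then $\det\hat M_{\alpha\alpha}=\Delta(\alpha)/\Delta(\emptyset)$, so $\hat M\in\mathbf P$. Adding one pair to $\alpha$ multiplies $\Delta$ by a factor between 1 and $\theta^2$. By formula (1), all diagonal entries of all transforms lie in $[\theta^{-2},\theta^2]$.

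Take any $S=\operatorname{Diag}(s_{it})$. Multiply the solution of $(S\hat q,S\hat MS)$ and its complementary vector by $S$. This gives a complementary solution of (6) with $s_{it}z_{it}\ge0$ and $s_{it}w_{it}\ge0$. Therefore
$$y_{it}=\theta^{s_{it}}x_{it}\quad\text{if }x_{it}\ge0,\qquad y_{it}=\theta^{-s_{it}}x_{it}\quad\text{if }x_{it}\le0 .$$
In particular, the sign of $x_{it}$ is constant along each chain. Put
$$\rho_i=\theta^{\sum_ts_{it}},\qquad R=\operatorname{Diag}(\rho_i),\qquad \tilde z_i=\rho_i(x_{i1})^+,\qquad \tilde w_i=(-x_{i1})^+ .$$
The first group of equations in (6) becomes
$$(I+MR^{-1})\tilde w-(M+R^{-1})\tilde z=q .$$
If $\rho_i\ge2^\ell$ for all $i$, then Proposition 5 shows that $\{i:x_{i1}>0\}$ is a solving set for $(q,M)$.

It remains to choose the parameters. Let $r=(3n\ell)^{\lceil1/\eta\rceil}$.

For the first property, take $S=I$, $\theta=1+1/(3r)$ and $m=3r\ell$. Then $\rho_i=\theta^m\ge2^\ell$. Also $N\le r^{1+\eta}$, so $\theta^2\le1+1/r\le1+N^{\eta-1}$.

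For the second, take $\theta=2$ and $m=r$, and put $\tau=N^{\eta-1/2}$. Then
$$\tau m\ge\tau^2m=N^{2\eta}/n\ge9n\ell^2 .$$
Each sum $\sum_ts_{it}$ has mean at least $2\tau m$. By Hoeffding's inequality, it falls below $\tau m$ with probability at most $\exp(-\tau^2m/2)$. Hence all $\rho_i\ge2^\ell$, except with probability at most $n\exp(-9n/2)<0.1$. ■

**Discussion**

The bias in Theorem 8 is close to the point at which the problem becomes easy. Todd [15] proved, under a nondegeneracy assumption, that the lexicographic form of Lemke's method takes $O(N^2)$ expected pivots on $(Sq,SMS)$ when $S$ is uniformly distributed. A bias of $O(N^{-1/2})$ changes the distribution by a density with bounded second moment. By the inequalities of Markov and Cauchy–Schwarz, a quadratic bound then still holds with any fixed probability below one. At a bias of $N^{\eta-1/2}$, a polynomial bound of this kind for all **P**-matrix problems would give a randomized polynomial algorithm for every tame LCP.
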